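\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Minimax Logarithmic Regret for Policy Regularized Robust Markov Decision Processes with Linear Function Approximation}
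\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy trained in one environment and used in another has to tolerate changes in the dynamics, and it must often stay near a reference policy. \citet{gu2025} combined these requirements in policy-regularized $d$-rectangular robust Markov decision processes. They proved an average suboptimality of $\tilde O(d^2H^2/(\alpha\sqrt K))$ after $K$ episodes, where $d$ is the dimension, $H$ the horizon and $\alpha$ an exploration constant. We show that the minimax rate is $\log K/K$. Our first algorithm has regret $\tilde O(\min\{\eta H^4/\alpha,H^2\sqrt{K/\alpha}\}+dH^3/\alpha)$ for every $K$ and every inverse temperature $\eta$, and needs no fail state. Our second algorithm attains the best coefficient of $\log K$ up to an absolute constant. With a fail state and total variation balls of radius $\rho\le1/2$, this coefficient is $\Theta(\eta R^2\min\{R,1/\alpha\}/\alpha)$, where $R=\min\{H,1/\rho\}$. With a total variation penalty $\sigma$ it is $O(\eta HR\min\{dR,1/\alpha\})$, where $R=\min\{H,\sigma\}$, and we match this bound in several regimes. For the second algorithm, only the optimal policy has to cover the features.
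\end{abstract}

\section{INTRODUCTION}

Robust Markov decision processes model the gap between training and deployment by letting an adversary change the transitions. In a distributionally robust MDP (DRMDP) the change is confined to an uncertainty set \citep{iyengar2005,nilim2005}. In a robust regularized MDP (RRMDP) the adversary pays for it \citep{tang2025}. \citet{gu2025} added to both models a KL penalty of weight $1/\eta$ against a reference policy. For linear models with a fail state and uniform exploration, their algorithm DR-RPO has average suboptimality $\tilde O(d^2H^2/(\alpha\sqrt K))$.

That bound gains nothing from the KL penalty. Without an adversary, the penalty is known to give logarithmic regret \citep{zhao2025}, because the suboptimality of a policy is then a KL divergence between trajectory laws. With an adversary this identity fails. The worst-case kernel changes with the policy, and the robust value is not differentiable in the nominal model. This raises the question:

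\emph{What is the minimax regret of policy-regularized robust MDPs with linear function approximation?}

\textbf{Our main contributions} are as follows. Here $R\le H$ is the range of values that matters to the adversary and $N\le H$ is an effective horizon. Both are defined in Section~\ref{sec:dual}.
\begin{itemize}[nosep,leftmargin=*]
\item We prove a high-probability regret bound $\tilde O(\min\{\eta N^2R^2/\alpha,NR\sqrt{K/\alpha}\}+dN^2R/\alpha)$ for both models (Theorem~\ref{thm:finite}). It is logarithmic in $K$ for fixed $\eta$. It improves the bound of \citet{gu2025} for every $\eta$, needs no fail state, and does not depend on the action space.
\item We bound the coefficient of $\log K$ with no extra logarithmic factors, assuming coverage only for the optimal policy (Theorem~\ref{thm:sharp}).
\item We prove lower bounds (Theorem~\ref{thm:lower}). For DRMDPs they show that this coefficient is optimal up to an absolute constant. They also show that the leading term of the finite-sample bound is optimal up to logarithms when $\alpha\le1/R$. For RRMDPs they match the coefficient in the regimes listed in Remark~\ref{rem:tight}.
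\end{itemize}

\paragraph{Notations:} We write $[H]=\{1,\dots,H\}$, $[V]_t=\min\{V,t\}$, $x_+=\max\{x,0\}$ and $\mu f=\int f\,d\mu$. The norm $\|\cdot\|$ is the supremum norm and $\mathbf e_i$ is the $i$-th unit vector. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

\section{RELATED WORK}

\paragraph{Robust MDPs}
\citet{liuxu2024} gave the first online guarantee for $d$-rectangular DRMDPs. We use their factor-by-factor dual regression. The best bound we know without policy regularization is the average suboptimality $\tilde O(dH\min\{H,1/\rho\}/\sqrt K)$ of \citet{liu2026}, for large $K$ and $\alpha\asymp1/d$. Their lower bound is stated without an exploration assumption. \citet{tang2025} treat offline RRMDPs. All of these rates, and that of \citet{gu2025}, are of order $K^{-1/2}$.

\paragraph{Fast Rates under KL Regularization}
\citet{tiapkin2023} obtained fast rates for identifying a regularized optimal policy. \citet{zhao2025} proved logarithmic regret by optimism, with no coverage assumption. For bandits, \citet{wu2025} showed that bonuses can be dropped, and \citet{ji2026} gave nearly matching bounds in both temperature regimes. The closest analysis to ours is that of \citet{aliu2026}, who settled the tabular discounted problem with a generative model. That work telescopes the variances of the $Q$-error across actions, observes that the asymptotic constant is smaller on time-indexed state spaces, and uses the van Trees inequality and a $\log\cosh$ loss for lower bounds. Our proofs of Theorems~\ref{thm:sharp} and~\ref{thm:lower} share these ideas. None of these papers has an adversary acting on the transitions.

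\paragraph{Statistical Tools}
We also use pessimism through Bellman subsolutions \citep{jin2021}, and the total variance argument and the splitting of errors around $V^*$ of \citet{azar2017}. Our debiasing devices are in the spirit of Hodges' estimator. The finite-sample lower bound uses moment matching \citep{lepski1999,cai2011}.

\section{PRELIMINARIES}

We adopt the model of \citet{gu2025}. The state and action spaces $\cS,\cA$ are measurable, the horizon is $H$, the rewards $r_h$ take values in $[0,1]$, and $P_h$ is the nominal kernel.

\begin{assumption}[Linear MDP]\label{as:lin}
A known map $\phi$ from $\cS\times\cA$ to the probability simplex in $\mathbb R^d$ satisfies $P_h(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}$ and $r_h=\phi^\top\theta_h$. The probability measures $\mu_{h,i}$ are unknown. The vectors $\theta_h$ are known and $\|\theta_h\|_2\le\sqrt d$.
\end{assumption}

\begin{assumption}[Fail state]\label{as:fail}
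A known state $s^\dagger$ has $r_h(s^\dagger,a)=0$ and $P_h(s^\dagger|s^\dagger,a)=1$ for all $h,a$.
\end{assumption}

\subsection{The $d$-Rectangular Linear DRMDP and RRMDP}

Both models have the backup
\[
(\sB_hV)(s,a)=r_h(s,a)+\sum_{i=1}^d\phi_i(s,a)\inf_\mu\big\{\mu V+\mathrm{cost}(\mu,\mu_{h,i})\big\},
\]
where $\mu$ ranges over probability measures on $\cS$. In the DRMDP with radius $\rho\in(0,1]$, the cost is $0$ if $\mathrm{TV}(\mu,\mu_{h,i})\le\rho$ and $\infty$ otherwise. In the RRMDP with penalty $\sigma>0$, it is $\sigma\,\mathrm{TV}(\mu,\mu_{h,i})$.

\subsection{Policy Regularization}

Fix $\eta>0$ and a reference policy $\piref$. For bounded $Q$, put
\[
(\sS_hQ)(s)=\tfrac1\eta\log\EE_{a\sim\piref_h(\cdot|s)}e^{\eta Q(s,a)},\qquad \pi_h[Q](da|s)\propto e^{\eta Q(s,a)}\piref_h(da|s).
\]
\citet[Section 3.3]{gu2025} show that the regularized robust values of a Markov policy $\pi$, and the optimal values, vanish at stage $H+1$ and satisfy
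\begin{gather*}
Q^\pi_h=\sB_hV^\pi_{h+1},\qquad V^\pi_h=\EE_{\pi_h}Q^\pi_h-\tfrac1\eta\KL(\pi_h\|\piref_h),\\
Q^*_h=\sB_hV^*_{h+1},\qquad V^*_h=\sS_hQ^*_h,\qquad\pi^*_h=\pi_h[Q^*_h].
\end{gather*}
Here $\EE_{\pi_h}$ averages over the action at a given state. In episode $k$ the learner picks $\pi^k$ and runs it in the nominal environment. The initial states $s_1^k$ are i.i.d. We study
\[
\Reg(K)=K\cdot\mathrm{AveSubopt}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).
\]

\begin{remark}\label{rem:neg}
The KL penalty can make $V^\pi$ negative, so the fail state need not be the worst state for a learned policy. Our proofs do not assume that it is.
\end{remark}

\section{ALGORITHM DESIGN}

Our method, robust soft value iteration (RSVI), runs in epochs of doubling length and uses no exploration bonus. It has a pessimistic version, RSVI-P, and a debiased version, RSVI-D.

\subsection{Dual Form of the Robust Backup}\label{sec:dual}

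For the DRMDP let $R=\min\{H,1/\rho\}$ and $\cT=[0,R]$. For the RRMDP let $R=\min\{H,\sigma\}$, $\cT=\{R\}$ and $\rho=0$. For a DRMDP satisfying Assumption~\ref{as:fail} put $\gamma=1-\rho$ and $N=R$. In all other cases put $\gamma=1$ and $N=H$. Thus $\sum_{j=0}^{H-1}\gamma^j\le N$. For bounded $W\ge0$ and bounded $V$, define
\[
\nu_{h,i}(W)=\max_{t\in\cT}\{\mu_{h,i}[W]_t-\rho t\},\qquad \sB^R_hV=r_h+\inf V+\phi^\top\nu_h(V-\inf V).
\]
Total variation duality (\citealp[Lemma 4]{shi2023}; \citealp[Proposition 4.3]{tang2025}) states that $\sB_h$ is given by the same formula, with $\cT$ replaced by $[0,\infty)$ for the DRMDP and by $\{\sigma\}$ for the RRMDP.

\subsection{Regression and Softmax Policy Update}

Epoch $m\ge1$ runs one policy for $n=2^m$ episodes. Write its data as $(s_h^j,a_h^j)_{j\le n}$, and set
\[
\phi_h^j=\phi(s_h^j,a_h^j),\qquad\Lambda_h=\sum_j\phi_h^j(\phi_h^j)^\top,\qquad\lambda=\min_h\lambda_{\min}(\Lambda_h).
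\]
Given a tilt $\omega\ge0$ and a threshold $\tau\ge0$, start from $\hat V_{H+1}=0$ and compute for $h=H,\dots,1$:
\begin{enumerate}[nosep]
\item $\hat W_{h+1}=\hat V_{h+1}-\inf\hat V_{h+1}$ and $\hat z_h(t)=\Lambda_h^{-1}\sum_j\phi_h^j[\hat W_{h+1}(s^j_{h+1})]_t$.
\item $\hat t_{h,i}\in\arg\max_{t\in\cT}\{\hat z_{h,i}(t)-(\rho+2\omega)t\}$ and $\hat\nu_{h,i}=\hat z_{h,i}(\hat t_{h,i})-\rho\hat t_{h,i}$.
\item $\bar Q_h=r_h+\inf\hat V_{h+1}+\clip(\phi^\top\hat\nu_h)\one\{s\ne s^\dagger\}$, where $\clip$ projects onto $[0,R]$.
\item $\hat Q_h=\min\{\bar Q_h,2(\bar Q_h-\tau)_+\}$ and $\hat V_h=\sS_h\hat Q_h$.
\end{enumerate}
If $\lambda<1$, steps 1 and 2 are replaced by $\hat\nu_h=0$. With a fail state, all the infima are zero. Without one, the indicator is omitted and the infima are computed from the known features. The next epoch uses one of the following policies. The first epoch uses the output for $m=0$ and empty data.

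\paragraph{RSVI-P.} Take $\omega=\tau=0$. For $\delta\in(0,1/2]$ and a large absolute constant $C_0$, let
\begin{equation}\label{eq:beta}
\beta=C_0\sqrt{\log(2dH/\delta)/\lambda},\qquad\beta'=C_0\sqrt{d\log(2dHn/\delta)/\lambda}.
\end{equation}
Given a confidence level $p$, use $\delta=p/(4m^3)$. Set $\varepsilon=\min\{R,R\beta+7NR\beta'^2\}$, or $\varepsilon=R$ if $\lambda<1$. Let $e_{H+1}=0$ and $e_h=\varepsilon+\gamma e_{h+1}$. Output the policy $\pi_h[(\hat Q_h-e_h)_+]$.

\paragraph{RSVI-D.} Take $\omega=m^{1/8}/\sqrt n$ and $\tau=m^{1/4}/\sqrt n$. Output the policy $\pi_h[\hat Q_h]$.

\medskip
Neither version needs to know $K$ or the exploration constant. The tilt in RSVI-D stops the maximization over $t$ from fitting noise where the dual objective is flat. The threshold keeps $V^\pi$ nonnegative (Remark~\ref{rem:neg}). RSVI-P is designed for the next lemma, which squares the estimation error at no cost in the horizon.

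\begin{lemma}[Stability]\label{lem:stab}
Let $\tilde Q_h$ be bounded, $\tilde V_h=\sS_h\tilde Q_h$ and $\tilde V_{H+1}=0$. Suppose that $\tilde Q_h\le\sB_h\tilde V_{h+1}$ and $Q_h^*-\tilde Q_h\le E$ for all $h$, where $E\ge0$. Then the policy $\pi_h=\pi_h[\tilde Q_h]$ satisfies $\|V_1^*-V_1^\pi\|\le\min\{E,\eta E^2/2\}$.
\end{lemma}

\section{THEORETICAL RESULTS}

We begin with the exploration assumption used by \citet{gu2025}.

\begin{assumption}[Uniform exploration]\label{as:cov}
For some $\alpha>0$, all policies $\pi$ and all $h\in[H]$ satisfy $\EE_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\alpha I$ in the nominal environment.
\end{assumption}

\begin{theorem}[Finite-sample bound]\label{thm:finite}
Let Assumptions~\ref{as:lin} and~\ref{as:cov} hold and let $p\in(0,1)$. In both models, with probability at least $1-p$, RSVI-P satisfies for all $K\ge1$
\[
\Reg(K)\le C\min\Big\{\frac{\eta N^2R^2\iota}{\alpha}\log(2K),\ NR\sqrt{\frac{\iota K}{\alpha}}\Big\}+\frac{CdN^2R\,\iota_0^2}{\alpha},
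\]
where $\iota=\log(2dH\log(4K)/p)$ and $\iota_0=\log(2dH/(\alpha p))$.
\end{theorem}

\begin{remark}
The main theorem of \citet{gu2025} gives regret $\tilde O(d^2H^2\sqrt K/\alpha)$, and their appendix ends with the smaller expression $\tilde O(dH^2\sqrt K/\alpha)$. Our square-root term is below the latter by a factor of at least $d/\sqrt\alpha$. Our additive term is also below it, up to logarithms, whenever it is less than $HK$. For a DRMDP with a fail state and $\alpha\asymp1/d$, our average suboptimality for large $K$ is $\tilde O(\min\{\eta dR^4/K,R^2\sqrt{d/K}\})$. The second term does not involve $\eta$, and is smaller than the unregularized rate of \citet{liu2026} by a factor $\sqrt dH/R$.
\end{remark}

Fix $d,H,\eta$ and $\rho$ or $\sigma$. Let $\fM(\alpha)$ be the class of instances satisfying Assumptions~\ref{as:lin}, \ref{as:fail} and~\ref{as:cov}. This is the class studied by \citet{gu2025}. Let $\fM^*(\alpha)\supseteq\fM(\alpha)$ be the class in which Assumption~\ref{as:cov} is required only for $\pi=\pi^*$. Define
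\[
\cC=\frac{R^2}{\alpha}\min\Big\{R,\frac1\alpha\Big\}\quad\text{(DRMDP)},\qquad\cC=HR\min\Big\{dR,\frac1\alpha\Big\}\quad\text{(RRMDP)}.
\]

\begin{theorem}[Coefficient of $\log K$]\label{thm:sharp}
On every instance in $\fM^*(\alpha)$ and for all $K\ge2$, RSVI-D satisfies
\[
\EE\,\Reg(K)\le C\eta\,\cC\log K+C'\sqrt{\log K}.
\]
Here $C$ is absolute, and $C'$ depends only on $d,H,\eta,\alpha$ and $\rho$ or $\sigma$.
\end{theorem}

Let $\cR_K(\fM)$ be the infimum over algorithms of the largest expected regret on a class $\fM$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge10$, $H\ge4$, $\alpha\le1/(60d)$ and $\eta>0$.
\begin{enumerate}[label=(\alph*),nosep]
\item For the DRMDP with $\rho\le1/2$, $\liminf_K\cR_K(\fM(\alpha))/\log K\ge c\eta\,\cC$.
\item If in addition $\alpha\le1/R$ and $K\ge C\log^2(R)/(\alpha\rho^2)$, then
\[
\cR_K(\fM(\alpha))\ge\frac{c}{\log^2R}\min\Big\{\frac{\eta R^4}{\alpha},\ R^2\sqrt{\frac K\alpha}\Big\}.
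\]
\item For the RRMDP, $\liminf_K\cR_K(\fM(\alpha))/\log K\ge c\eta R^2\min\{dH,1/\alpha\}$. If $\eta R\ge16\log(8H)$, then also $\liminf_K\cR_K(\fM^*(\alpha))/\log K\ge c\eta\,\cC$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:tight}
In the range of Theorem~\ref{thm:lower}, the minimax regret of the DRMDP is therefore $\Theta(\eta\,\cC\log K)$ as $K\to\infty$, on both classes. The same is true for the RRMDP on both classes if $\sigma\ge H$ or $\alpha\le1/(dH)$, and on $\fM^*(\alpha)$ if $\eta R\ge16\log(8H)$. In the remaining RRMDP cases we leave a gap of order at most $H/R$. The two models differ as $\alpha\to0$: the DRMDP coefficient diverges, while the RRMDP coefficient stays below $C\eta dHR^2$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:sharp} is asymptotic, since our $C'$ is not polynomial in the parameters. Part (b) shows that some large remainder is unavoidable: for $\alpha\le1/R$ the coefficient of $\log K$ is of order $\eta R^3/\alpha$, but the regret reaches $\eta R^4/\alpha$ up to logarithms. In the range of (b), Theorem~\ref{thm:finite} is optimal up to logarithms once $\eta\ge d/R$ and $K\ge d^2R^2/\alpha$.
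\end{remark}

\section{CONCLUSION}

Policy regularization reduces the regret of online $d$-rectangular robust MDPs from $\sqrt K$ to $\log K$. We determined the order of the optimal coefficient for DRMDPs, and for RRMDPs in several regimes. Two questions remain: closing the RRMDP gap in Remark~\ref{rem:tight}, and attaining both upper bounds with one algorithm.

\appendix
\section{Dynamic Programming Principles}

Call a bounded function $V$ \emph{admissible} if $V\ge0$ and, when Assumption~\ref{as:fail} is in force, $V(s^\dagger)=0$.

\begin{lemma}\label{lem:dp}
\begin{enumerate}[label=(\alph*),nosep]
\item $\sB_h^R$ is monotone and preserves nonnegativity. Also $\sB_h^R\le\sB_h$ and $\sB_h^RV^*_{h+1}=Q^*_h$.
\item For bounded $W,W'\ge0$ there is a nonnegative kernel $\tilde P\le P_h$ of total mass $1-\rho$ with $\phi^\top\nu_h(W)-\phi^\top\nu_h(W')\le\tilde P(W-W')_+$.
\item $V_h^*$ and $\hat V_h$ are admissible, and $\sB_h^R$ is $\gamma$-Lipschitz on admissible functions. Under Assumption~\ref{as:fail}, $\sB_h^RV$ vanishes at $s^\dagger$ for admissible $V$.
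\end{enumerate}
\end{lemma}

\begin{proof}
We have $\mu_{h,i}[W]_t-\rho t=\int_0^t(\mu_{h,i}(W>u)-\rho)\,du$, and the integrand is nonincreasing. Hence, in both models,
\begin{equation}\label{eq:nu}
\nu_{h,i}(W)=\int_0^R(\mu_{h,i}(W>u)-\rho)_+\,du=\min\big\{\tilde\mu[W]_R:\ 0\le\tilde\mu\le\mu_{h,i},\ \tilde\mu(\cS)=1-\rho\big\}.
\end{equation}
The minimum is attained by deleting mass $\rho$ where $W$ is largest. Taking $\tilde P=\sum_i\phi_i\tilde\mu_i$ with the minimizers for $W'$ gives (b).

By duality, $\sB_h^RV=\sB_h\min\{V,\inf V+R\}$. This gives the first three claims of (a). Duality also gives $\mathrm{osc}\,V_h^*\le1+(1-\rho)\,\mathrm{osc}\,V^*_{h+1}$, where $\mathrm{osc}=\sup-\inf$. So $\mathrm{osc}\,V^*_h\le R$, except possibly in the RRMDP with $R=\sigma$, where $\sB^R_h=\sB_h$ anyway. This proves (a).

Under Assumption~\ref{as:fail}, $\phi_i(s^\dagger,a)>0$ forces $\mu_{h,i}=\delta_{s^\dagger}$. So $\sB_h^RV=r_h+\phi^\top\nu_h(V)$ vanishes at $s^\dagger$ for admissible $V$. Admissibility follows by backward induction, and the Lipschitz bound follows from (b). Without a fail state $\gamma=1$, and it suffices that $\sB^R_h$ is monotone and commutes with constants.
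\end{proof}

For a policy $\pi$ let $\kappa_h=\KL(\pi_h\|\pi_h^*)/\eta$. The formula for $\pi^*$ gives
\begin{equation}\label{eq:loss}
V_h^*-V_h^\pi=\kappa_h+\EE_{\pi_h}(Q_h^*-Q_h^\pi).
\end{equation}
If $\pi_h=\pi_h[Q_h^*+D_h]$, differentiation in $u$ gives $\kappa_h=\eta\int_0^1u\,\Var_{\pi_h[Q^*_h+uD_h]}(D_h)\,du$. Since $\sB_h$ is $1$-Lipschitz, it follows that
\begin{equation}\label{eq:kappa}
\max_h\|V_h^*-V_h^\pi\|\le\frac{\eta H}2\max_h\|D_h\|^2,\qquad\kappa_h\le\eta\Var_{\pi_h^*}(D_h)\quad\text{if }e^{2\eta\|D_h\|}\le2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stab}}

Let $\chi(x)=e^{-\eta E}(e^{\eta x}-1)/\eta$ for $x\le E$, continued linearly with slope $1$. This function is convex, increasing and $1$-Lipschitz, and $\chi(0)=0$. We prove by backward induction that
\begin{equation}\label{eq:chi}
V_h^\pi-\tilde V_h\ge\chi(V_h^*-\tilde V_h).
\end{equation}
It holds at stage $H+1$. Fix $(s,a)$ and a choice of factors by the adversary, with mixture $P'$ and finite weighted cost $c'$. By hypothesis, $A=r_h+c'+P'\tilde V_{h+1}-\tilde Q_h\ge0$. The induction hypothesis and Jensen's inequality give
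\begin{align*}
r_h+c'+P'V^\pi_{h+1}-\tilde Q_h&\ge A+\chi\big(P'(V^*_{h+1}-\tilde V_{h+1})\big)\\
&\ge\chi\big(A+P'(V^*_{h+1}-\tilde V_{h+1})\big)\ge\chi(Q_h^*-\tilde Q_h).
\end{align*}
Taking the infimum yields $Q_h^\pi-\tilde Q_h\ge\chi(Q_h^*-\tilde Q_h)$. Now
\[
V_h^\pi-\tilde V_h=\EE_{\pi_h}(Q^\pi_h-\tilde Q_h),\qquad\EE_{\pi_h}e^{\eta(Q_h^*-\tilde Q_h)}=e^{\eta(V_h^*-\tilde V_h)}.
\]
Both $Q^*_h-\tilde Q_h$ and $V^*_h-\tilde V_h$ are at most $E$, so \eqref{eq:chi} follows. Since $x-\chi(x)$ is nondecreasing,
\[
V_1^*-V_1^\pi\le E-\chi(E)=E-(1-e^{-\eta E})/\eta\le\min\{E,\eta E^2/2\}.\qquad\qed
\]

\section{Proof of Main Results}

Fix an epoch and condition on the earlier ones. Let $W_h^*=V_h^*-\inf V_h^*$, and define
\[
D_h=\hat Q_h-Q_h^*,\qquad\Delta_h=\hat V_h-V_h^*,\qquad\xi_h=\hat\nu_h-\nu_h(\hat W_{h+1}).
\]
The regression error for a function $f$ is $\cE_{h,i}(f)=\mathbf e_i^\top\Lambda_h^{-1}\sum_j\phi_h^jf(s^j_{h+1})-\mu_{h,i}f$. The next lemma is proved in Appendix~\ref{app:tech}.

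\begin{lemma}[Concentration]\label{lem:conc}
Let $\delta\in(0,1/2]$ and let $\beta,\beta'$ be as in \eqref{eq:beta}. With probability at least $1-\delta$, either $\lambda<1$, or for all $h,i$, all $u$ and all $t\in[0,R]$,
\begin{align}
|\cE_{h,i}(\one\{W^*_{h+1}>u\})|&\le\beta,\label{eq:c1}\\
|\cE_{h,i}([\hat W_{h+1}]_t-[W^*_{h+1}]_t)|&\le\beta'\big(\min\{2\|\Delta_{h+1}\|,R\}+R/n\big).\label{eq:c2}
\end{align}
\end{lemma}

Suppose that \eqref{eq:c1} and \eqref{eq:c2} hold. Integrating \eqref{eq:c1} gives $|\cE_{h,i}([W^*_{h+1}]_t)|\le R\beta$. The tilt changes the dual value by at most $2R\omega$, and step 4 changes $\bar Q_h$ by at most $\tau$. Clipping and the indicator only move $\bar Q_h$ towards $\sB^R_h\hat V_{h+1}$. With Lemma~\ref{lem:dp} we obtain
\begin{gather}
\|\xi_h\|\le R\beta+\beta'\big(\min\{2\|D_{h+1}\|,R\}+R/n\big)+2R\omega,\label{eq:xi}\\
\|\hat Q_h-\sB^R_h\hat V_{h+1}\|\le\|\xi_h\|+\tau,\qquad\|D_h\|\le\|\hat Q_h-\sB^R_h\hat V_{h+1}\|+\gamma\|D_{h+1}\|.\label{eq:rec}
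\end{gather}
If the policy of the epoch has feature covariance at least $\alpha I$ at every stage, the matrix Chernoff bound \citep{tropp2012} gives
\begin{equation}\label{eq:cher}
\Pr(\lambda<\alpha n/2)\le dHe^{-\alpha n/8}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $\delta_m=p/(4m^3)$. With probability at least $1-p$, the event of Lemma~\ref{lem:conc} holds in every epoch, and $\lambda\ge\alpha n/2$ whenever $n\ge(8/\alpha)\log(dH/\delta_m)$. We work on this event.

\paragraph{One epoch.} Suppose $\lambda\ge1$. By \eqref{eq:xi}, $\|\xi_h\|\le3R\beta'$, so $\|D_h\|\le3NR\beta'$ by \eqref{eq:rec}. Substituting this into \eqref{eq:xi} gives $\|\xi_h\|\le R\beta+7NR\beta'^2$. For every $\lambda$, clipping ensures $\|\hat Q_h-\sB_h^R\hat V_{h+1}\|\le R$. So in all cases $\|\hat Q_h-\sB_h^R\hat V_{h+1}\|\le\varepsilon$ and $\|D_h\|\le e_h\le N\varepsilon$.

Put $\tilde Q_h=(\hat Q_h-e_h)_+$. Then $\tilde V_{h+1}\ge(\hat V_{h+1}-e_{h+1})_+$, and the right side is admissible. By Lemma~\ref{lem:dp},
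\[
\sB_h\tilde V_{h+1}\ge(\sB_h^R\hat V_{h+1}-\gamma e_{h+1})_+\ge\tilde Q_h.
\]
Lemma~\ref{lem:stab} applies with $E=2N\varepsilon$. So the next epoch has regret at most $2n\,\psi(N\varepsilon)$, where $\psi(x)=2\min\{x,\eta x^2\}$.

\paragraph{Summation.} If $n<(8/\alpha)\log(dH/\delta_m)$, then $n\le C\iota_0/\alpha$. These values of $m$, and the first epoch, contribute at most $CNR\iota_0/\alpha$ in total. For the others, use
\[
\psi(N\varepsilon)\le4\psi(NR\beta)+28N^2R\beta'^2\,\one\{7N\beta'^2>\beta\}.
\]
Since $\lambda\ge\alpha n/2$, the indicator vanishes once $n\ge(2dH/(\alpha p))^C$. It is therefore nonzero for $O(\iota_0)$ values of $m$, and for each of these $n\beta'^2\le Cd\iota_0/\alpha$. This gives the additive term. Finally,
\[
n\,\psi(NR\beta)\le C\min\{\eta N^2R^2\iota/\alpha,\ NR\sqrt{\iota n/\alpha}\},
\]
and we sum over $m$ with $2^m\le K$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

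In this proof, $O(\cdot)$ and ``large $m$'' may depend on $d,H,\eta,\alpha,\rho,\sigma$, but $C$ remains absolute. We write $\EE_*$ for expectation over a fresh nominal trajectory of $\pi^*$. Because of the fail state, $\hat W_h=\hat V_h$, $W_h^*=V_h^*$ and $\gamma=1-\rho$. Let $\pi$ be the policy computed from epoch $m$, and let $L_m=\EE_*(V_1^*-V_1^\pi)(s_1)$. We show that
\begin{equation}\label{eq:goal}
n\,\EE L_m\le C\eta\,\cC+O(m^{-2}+n\Upsilon_m),\qquad\sum_{m\le\bar m}2^m\Upsilon_m=O(\sqrt{\bar m}),
\end{equation}
for deterministic numbers $\Upsilon_m$. Summing over $m\le\log_2K$ then proves the theorem.

\paragraph{Step 1: good events.}
We always have $0\le\hat Q_h\le H+1$, so $L_m=O(1)$ and we may take $m$ large. The same bound shows that every policy played has feature covariance at least $\alpha_0I$, where $\alpha_0=\alpha e^{-2\eta H(H+1)}$.

Let $G_m$ be the event that $\lambda\ge\alpha_0n/2$ and \eqref{eq:c1}--\eqref{eq:c2} hold with $\delta=m^{-3}$. Define $G'_m$ in the same way with $\delta=n^{-2}$. By Lemma~\ref{lem:conc} and \eqref{eq:cher}, their complements have probability $O(m^{-3})$ and $O(n^{-2})$. On either event, \eqref{eq:xi} and \eqref{eq:rec} give $\|D_h\|=O(\sqrt{m/n})$, so $L_m=O(m/n)$ by \eqref{eq:kappa}. Thus the complement of $G_m\cap G'_{m-1}$ contributes $O(m^{-2})$ to $n\,\EE L_m$.

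From now on, condition on a past in $G'_{m-1}$. The trajectory law in epoch $m$ then has density in $[1/2,2]$ with respect to that of $\pi^*$. In particular, its feature covariance satisfies $\Sigma_h\succeq\frac12\EE_*[\phi_h\phi_h^\top]\succeq\frac\alpha2I$.

On $G_m$ we have $\beta\le\omega/2$, and the right side of \eqref{eq:c2} is at most some $b=O(m/n)$. Hence $\|\xi_h\|=O(\omega)$. Step 4 of the algorithm only lowers values, so monotonicity gives $\bar Q_h\le Q^*_h+O(\omega)$. For large $m$, therefore,
\begin{equation}\label{eq:onesided}
\|D_h\|=O(\tau),\qquad\bar Q_h\le Q_h^*+\tau/4\qquad\text{on }G_m.
\end{equation}

\paragraph{Step 2: $V^\pi$ is admissible on $G_m$.}
By \eqref{eq:kappa}, $\|Q^*_h-Q^\pi_h\|=O(\tau^2)$. So $\bar Q_h-Q_h^\pi\le\tau/2\le1/(2\eta)$. Suppose $V^\pi_{h+1}\ge0$, so that $Q_h^\pi\ge0$. Wherever $\hat Q_h>0$ we have $\bar Q_h>\tau$, and then $Q_h^\pi\ge\bar Q_h/2\ge\hat Q_h/2$. Hence, everywhere,
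\[
\hat Q_h-Q_h^\pi\le\tfrac12\min\{\hat Q_h,1/\eta\}\le(1-e^{-\eta\hat Q_h})/\eta.
\]
Since $\EE_{\pi_h}e^{-\eta\hat Q_h}=e^{-\eta\hat V_h}$, we get
\[
V_h^\pi=\hat V_h-\EE_{\pi_h}(\hat Q_h-Q_h^\pi)\ge\hat V_h-(1-e^{-\eta\hat V_h})/\eta\ge0.
\]
By induction $0\le V_h^\pi\le V^*_h$ for all $h$, which proves the claim.

Lemma~\ref{lem:dp} now gives $Q_h^*-Q_h^\pi\le\tilde P_h(V^*_{h+1}-V^\pi_{h+1})$ for kernels $\tilde P_h\le P_h$ of mass $\gamma$. Let $\mathsf m_h$ be the sub-probability law of $s_h$ under $\pi^*$ and these kernels. It has mass $\gamma^{h-1}$ and is dominated by the nominal law under $\pi^*$. Unroll \eqref{eq:loss}, use \eqref{eq:kappa}, and note that $\prod_hd\pi_h/d\pi_h^*\le2$. This yields
\begin{equation}\label{eq:Lm}
L_m\le2\eta\sum_h\int\Var_{\pi_h^*}(D_h)\,d\mathsf m_h\qquad\text{on }G_m.
\end{equation}

\paragraph{Step 3: linearizing the dual step.}
We find deterministic $t_{h,i}\in\cT$ and $\Gamma_{h,i}\ge0$, depending on $m$, such that
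\begin{equation}\label{eq:lin}
\xi_{h,i}=\cE_{h,i}([V^*_{h+1}]_{t_{h,i}})+O(\Gamma_{h,i}+m/n)\qquad\text{on }G_m.
\end{equation}
For the RRMDP, \eqref{eq:c2} gives this with $t_{h,i}=R$ and $\Gamma_{h,i}=0$.

For the DRMDP, drop the indices. Put $F(u)=\mu(V^*>u)-\rho$, and let $q(y)$ be the length of $\{u\in[0,R]:F(u)>y\}$. Define $\hat F$ and $\hat q$ in the same way from $\hat V$ and the true $\mu$. Then $|q-\hat q|\le\|\Delta\|=O(\tau)$. Set $t_{h,i}=q(\omega)$ and
\[
\Gamma=\int_0^RF\one\{0<F\le3\omega\}\,du=\int_0^{3\omega}\big(q(y)-q(3\omega)\big)\,dy\ \ge\ \omega\big(q(\omega)-q(3\omega)\big).
\]
The middle expression shows that the analogous quantity $\hat\Gamma$ for $\hat F$ is $\Gamma+O(\omega\tau)$.

Let $g(u)=\cE(\one\{V^*>u\})$, so that $|g|\le\omega/2$. The objective maximized by $\hat t$ is within $b$ of $\int_0^t(\hat F+g-2\omega)\,du$. For $u<\hat q(3\omega)$ the integrand is at least $\max\{\hat F/6,\omega/2\}$. For $u>\hat q(\omega)$ it is at most $\min\{\hat F,-\omega/2\}$. Compare $\hat t$ with the nearest point of $[\hat q(3\omega),\hat q(\omega)]$. The integral between the two has absolute value at most $2b$. So their distance is at most $4b/\omega$, and
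\[
0\le\nu(\hat V)-\int_0^{\hat t}\hat F\,du=\int_{\hat t}^R\hat F_+\,du+\int_0^{\hat t}(-\hat F)_+\,du\le\hat\Gamma+12b.
\]
The error $\xi$ equals $\cE([\hat V]_{\hat t})$ minus this gap. Moreover,
\[
|\cE([\hat V]_{\hat t})-\cE([V^*]_{q(\omega)})|\le b+\tfrac\omega2|\hat t-q(\omega)|\le\Gamma+O(b+\omega\tau).
\]
This proves \eqref{eq:lin}.

\paragraph{Step 4: Gaussian coupling.}
For one trajectory of epoch $m$, put $f_{h,i}=[V^*_{h+1}]_{t_{h,i}}$ and
\[
X_{h,i}=\mathbf e_i^\top\Sigma_h^{-1}\phi_h\big(f_{h,i}(s_{h+1})-P_hf_{h,i}(s_h,a_h)\big).
\]
Let $\bar X\in\mathbb R^{dH}$ be the average over the epoch. Replacing $\Sigma_h$ by $\Lambda_h/n$ turns $\bar X_{h,i}$ into $\cE_{h,i}(f_{h,i})$. On $G_m$, the change is at most $O(1)$ times the product of the norms of two centered averages of bounded i.i.d.\ terms, one of which is $\Lambda_h/n-\Sigma_h$. Each norm has fourth moment $O(n^{-2})$. So the change has second moment $O(n^{-2})$ on $G_m$.

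\citet[Theorem 1.1]{zhai2018} considers $n$ i.i.d.\ centered vectors in $\mathbb R^{l}$ of Euclidean norm at most $B$. He proves that their sum divided by $\sqrt n$ is within $5\sqrt lB(1+\log n)/\sqrt n$, in Wasserstein-$2$ distance, of the Gaussian with the same covariance. So on an extended probability space there is a centered Gaussian vector $\zeta$ with covariance $\mathrm{Cov}(X)/n$ such that
\begin{equation}\label{eq:couple}
\EE\Big[\one_{G_m}\max_h\|\xi_h-\zeta_h\|^2\Big]=O\Big(\sum_{h,i}\Gamma_{h,i}^2+\frac{m^2}{n^2}\Big).
\end{equation}
The blocks $X_1,\dots,X_H$ are martingale differences, so they are uncorrelated. Hence $\zeta_1,\dots,\zeta_H$ are \emph{independent}.

\paragraph{Step 5: a recursion driven by $\zeta$.}
Define
\[
\Psi_h(z,\Delta)=\one\{Q_h^*>\tau/2\}\Big[\clip\Big(\phi^\top\nu_h\big((V^*_{h+1}+\Delta)_+\big)+\phi^\top z\Big)-\phi^\top\nu_h(V^*_{h+1})\Big].
\]
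Set $\Delta^\circ_{H+1}=0$, $D_h^\circ=\Psi_h(\zeta_h,\Delta^\circ_{h+1})$ and $\Delta_h^\circ=\EE_{\pi_h^*}D_h^\circ$. These functions depend only on $\zeta_h,\dots,\zeta_H$.

We compare $D_h$ with $D_h^\circ$ on $G_m$, using \eqref{eq:onesided}. Where $Q_h^*\le\tau/2$ we have $\hat Q_h=0$. Elsewhere $\Psi_h(\xi_h,\Delta_{h+1})=\bar Q_h-Q^*_h$ and $|\hat Q_h-\bar Q_h|\le\tau\le2Q_h^*$. Also $\hat Q_h=\bar Q_h$ where $Q_h^*>C_1\tau$, for some $1\le C_1=O(1)$. Thus
\[
|D_h-\Psi_h(\xi_h,\Delta_{h+1})|\le2Q_h^*\one\{Q_h^*\le C_1\tau\}.
\]
Next, $\Delta_h=\EE_{\pi_h^*}D_h+O(\tau^2)$. By Lemma~\ref{lem:dp}(b), $|\Psi_h(z,\Delta)-\Psi_h(z',\Delta')|\le\|z-z'\|+P_h|\Delta-\Delta'|$. Backward induction in the $L^2$ norm of $\EE_*$, together with \eqref{eq:couple}, gives
\begin{equation}\label{eq:DD}
\EE\Big[\one_{G_m}\sum_h\EE_*(D_h-D_h^\circ)^2\Big]=O(\Upsilon_m),
\end{equation}
where
\[
\Upsilon_m=\frac{m^2}{n^2}+\sum_{h,i}\Gamma_{h,i}^2+\sum_h\EE_*\big[(Q_h^*)^2\one\{Q_h^*\le C_1\tau\}\big].
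\]
For all $y,A\ge0$, summing a geometric series gives
\[
\sum_{m\le\bar m}2^my^2\one\{y\le Am^{1/4}2^{-m/2}\}\le2A^2\sqrt{\bar m}.
\]
Apply this with $y=Q_h^*$, and with $y=F(u)_+$ after the bound $\Gamma^2\le R\int_0^RF^2\one\{0<F\le3\omega\}\,du$. This proves the second part of \eqref{eq:goal}.

\paragraph{Step 6: the variance sum.}
By \eqref{eq:Lm} and \eqref{eq:DD}, it remains to show that
\begin{equation}\label{eq:remain}
\EE\Big[\one_{G_m}\sum_h\int\Var_{\pi_h^*}(D_h^\circ)\,d\mathsf m_h\Big]\le C\,\cC/n.
\end{equation}
Put $z_h=\phi^\top\zeta_h$ and $u_h=\phi^\top\nu_h((V^*_{h+1}+\Delta^\circ_{h+1})_+)-\phi^\top\nu_h(V^*_{h+1})$. Then $|D^\circ_h|\le|z_h+u_h|$, and $u_h$ is independent of $\zeta_h$. Lemma~\ref{lem:dp}(b) and H\"older's inequality give $u_h^2\le P_h(\Delta^\circ_{h+1})^2$ and $u_h^4\le\gamma^3P_h(\Delta^\circ_{h+1})^4$. Also $\Var_{\pi_h^*}(D_h^\circ)=\EE_{\pi_h^*}(D_h^\circ)^2-(\Delta_h^\circ)^2$. So for an interval $I=\{h_0,\dots,h_1\}$ the variances telescope:
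\begin{equation}\label{eq:tele}
Y_I(s):=\EE_*\Big[\sum_{h\in I}\Var_{\pi_h^*}(D_h^\circ)\,\Big|\,s_{h_0}=s\Big]\le\EE_*\Big[(\Delta^\circ_{h_1+1})^2+\sum_{h\in I}(z_h^2+2z_hu_h)\,\Big|\,s_{h_0}=s\Big].
\end{equation}

Let $U_h=[V_h^*(s_h)]_R$ and $\mathbb V_h=\Var(U_{h+1}|s_h,a_h)\le R^2$. Further truncation does not increase a variance, so $\mathbb V_h$ bounds the conditional variance of every $f_{h,i}(s_{h+1})$. We have $U_h\le\EE_{\pi^*_h}Q_h^*\le1+\EE_*[U_{h+1}|s_h]$. Therefore $\EE_*\mathbb V_h\le\EE_*U_{h+1}^2-\EE_*U_h^2+2R$, and
\begin{equation}\label{eq:totvar}
\sum_{h\in I}\EE_*\mathbb V_h\le R^2+2R|I|.
\end{equation}

\emph{RRMDP.} All coordinates use the same truncation. So $n\,\mathrm{Cov}(\zeta_h)=\Sigma_h^{-1}\EE_{\rm ep}[\mathbb V_h\phi_h\phi_h^\top]\Sigma_h^{-1}$, where $\EE_{\rm ep}$ refers to a trajectory of epoch $m$. By Step 1,
\[
n\,\EE\EE_*z_h^2\le2\EE_{\rm ep}[\mathbb V_h\phi_h^\top\Sigma_h^{-1}\phi_h]\le\min\{2dR^2,\ 8\EE_*\mathbb V_h/\alpha\}.
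\]
Take $I=[H]$ in \eqref{eq:tele}. The cross terms have mean zero, so \eqref{eq:totvar} gives \eqref{eq:remain}.

\emph{DRMDP.} Since $\phi$ lies in the simplex,
\[
v_h:=\sup_{s,a}\EE z_h^2\le\max_i\EE\zeta_{h,i}^2\le\frac1n\min\Big\{\frac{2R^2}\alpha,\ \frac{8\EE_*\mathbb V_h}{\alpha^2}\Big\}.
\]
Cut $[H]$ into consecutive intervals of length $\lceil R\rceil$, the last possibly shorter. If there are two or more, then $\gamma^{\lceil R\rceil}\le1/e$. By \eqref{eq:totvar}, each interval has $\sum_{h\in I}v_h\le C\,\cC/n$.

Let $M_h=\sup_s(\EE\Delta_h^\circ(s)^4)^{1/2}$. Independence gives $\EE(z_h+u_h)^4\le((\EE u_h^4)^{1/2}+3v_h)^2$. So $M_h\le\gamma M_{h+1}+3v_h$, and hence $M_h\le C\,\cC/n$.

Now fix $s$ and bound the three parts of \eqref{eq:tele} in $L^2$ over $\zeta$. The first is at most $M_{h_1+1}$. The second is at most $\sqrt3\sum_{h\in I}v_h$. In the third, the term with index $h$ has mean zero given $\zeta_{h+1},\dots,\zeta_H$. These terms are therefore orthogonal, and their sum has second moment at most $4\sum_{h\in I}v_hM_{h+1}$. It follows that $\EE Y_I(s)^2\le(C\,\cC/n)^2$.

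By the Cauchy--Schwarz inequality,
\[
\sum_{h\in I}\int\Var_{\pi_h^*}(D_h^\circ)\,d\mathsf m_h\le\int Y_I\,d\mathsf m_{h_0}\le\gamma^{(h_0-1)/2}\big(\EE_*Y_I(s_{h_0})^2\big)^{1/2}.
\]
Taking expectations and summing the geometric series over the intervals gives \eqref{eq:remain}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Conventions.} There are two actions, and $\piref$ is uniform unless stated otherwise. If one feature is listed for a state, both actions have it. Every state other than $s^\dagger$ carries its stage as a label, so features may depend on the stage. The fail state has feature $\mathbf e_{\rm fail}$, with $\mu_{h,\rm fail}=\delta_{s^\dagger}$. Unspecified rewards are zero.

Unused coordinates are covered by a \emph{pool} of states $o_1,\dots,o_d$. A factor is \emph{idle} at stage $h$ if no state of that stage outside the pool uses it. One factor, called pool, is always idle. An idle factor leads to the uniform law on the pool. The state $o_i$ has feature $\mathbf e_i$ if $i$ is idle and $\mathbf e_{\rm pool}$ otherwise. The pool will have initial mass at least $1/6$, spread uniformly. So each idle $\mathbf e_i$ occurs with probability at least $1/(6d)\ge\alpha$ under every policy.

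\paragraph{Two tools.} First, consider a state whose gap $y(x)=Q^*(s,1)-Q^*(s,0)$ depends on a parameter $x$ in a compact interval, with $y'\ge b$ and $|\eta y|\le1$. Then $\pi^*(1|s)$ has derivative at least $\eta b/6$ in $x$. Given a policy $\pi$, let $\hat x$ be the parameter whose optimal probability is nearest to $\pi(1|s)$. Pinsker's inequality gives
\begin{equation}\label{eq:two}
\kappa(s)\ge\eta b^2(\hat x-x)^2/18.
\end{equation}
Second, give $x$ a smooth prior density that vanishes at the endpoints and has finite Fisher information $I_0$. If the data have Fisher information at most $I$, the van Trees inequality \citep{gill1995} gives $\EE(\hat x-x)^2\ge1/(I+I_0)$ for every estimator. So if each episode adds information at most $I_1$, the estimators $\hat x^k$ obtained from $\pi^k$ satisfy
\begin{equation}\label{eq:vt}
\sum_{k=1}^K\EE(\hat x^k-x)^2\ge\frac1{I_1}\log\Big(1+\frac{KI_1}{I_0}\Big).
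\end{equation}

\paragraph{The DRMDP instance.}
Let $g=180\alpha$ and $J=\lfloor\min\{R/2,1/(2g)\}\rfloor$. Then $J\ge1$ and $J\ge\min\{R,1/\alpha\}/720$. The unknown parameters are $x_1,\dots,x_J\in[-\rho,\rho]$.

At every stage, the state top has feature $\mathbf e_{\rm top}$, with $\mu_{h,\rm top}=\delta_{\rm top}$ and $\theta_h=\mathbf e_{\rm top}$. For $h\le J$, set
\begin{gather*}
\phi(\mathrm{mid})=\tfrac12(\mathbf e_1+\mathbf e_2),\qquad\phi(\mathrm{probe})=\tfrac12(\mathbf e_1+\mathbf e_{\rm top}),\qquad\phi(\mathrm{wait})=\mathbf e_{\rm wait},\\
\mu_{h,1}=(\rho+x_h)\delta_{\rm top}+(1-\rho-x_h)\delta_{\rm mid},\qquad\mu_{h,2}=(\rho-x_h)\delta_{\rm top}+(1-\rho+x_h)\delta_{\rm mid},\\
\mu_{h,\rm wait}=(1-g)\delta_{\rm wait}+g\delta_{\rm probe}.
\end{gather*}
After stage $J$, these three states have feature $\mathbf e_{\rm fail}$.

Let $A_h=V_h^*(\mathrm{top})=\sum_{j=0}^{H-h}(1-\rho)^j\le R$. Since $J\le R/2\le H/2$, we have $(1-\rho)^J\ge1/2$ and $A_h\ge R/4$ for $h\le J+1$. At stage $1$ there is also a decision state. Its action $1$ has the feature of mid. Its action $0$ has a mixture of $\mathbf e_{\rm top}$ and $\mathbf e_{\rm fail}$, chosen to give a known value $c_0\in[0,A_1]$. The initial law gives mass $1/6$ to each of the decision state, mid, top, $s^\dagger$, the pool, and the mixture $(1-g)\delta_{\rm wait}+g\delta_{\rm probe}$.

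Under any policy and for $h\le J$, each of the states top, mid, probe, wait and $s^\dagger$ has probability at least $g/12=15\alpha$. For any vector $w$, the Cauchy--Schwarz inequality gives
\[
w_{\rm top}^2+w_1^2+w_2^2\le15\big[w_{\rm top}^2+\tfrac14(w_1+w_{\rm top})^2+\tfrac14(w_1+w_2)^2\big].
\]
After stage $J$, every factor other than top and fail is idle. So the instance is in $\fM(\alpha)$.

The transition from mid does not depend on $x$, so only the probes are informative. A probe at stage $h$ moves to top with probability $(1+\rho+x_h)/2$. The robust value $U_h=V^*_h(\mathrm{mid})$ does depend on $x$. By \eqref{eq:nu},
\[
U_h=(1-\rho-|x_h|/2)U_{h+1}+|x_h|A_{h+1}/2,\qquad U_{J+1}=0.
\]
Unrolling gives
\begin{equation}\label{eq:U}
\Big|U_1-\sum_{h\le J}c_h|x_h|\Big|\le\frac{J^2R}4\max_hx_h^2,\qquad c_h=\tfrac12(1-\rho)^{h-1}A_{h+1}\in\Big[\frac R{16},\frac R2\Big].
\end{equation}
The gap at the decision state is $U_1-c_0$. By \eqref{eq:loss}, the expected regret of an episode is at least one sixth of $\kappa_1$ at that state.

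\paragraph{Part (a).}
Take $c_0=0$ and $x_h=x\in[x_0,2x_0]$ for all $h$. Then $U_1$ is a polynomial in $x$. For small $x_0>0$, its derivative is at least $JR/32$ and $\eta U_1\le1$. An episode has Fisher information at most $Jg$. By \eqref{eq:two} and \eqref{eq:vt}, the coefficient of $\log K$ is at least $c\eta J^2R^2/(Jg)\ge c\eta\,\cC$.

\paragraph{Part (b).}
By \citet[Lemma 1]{cai2011} and Bernstein's estimate quoted there, for every even $l\ge2$ there are probability measures $\vartheta_0,\vartheta_1$ on $[-1,1]$ with equal moments up to order $l$ and $\int|y|\,d(\vartheta_1-\vartheta_0)\ge c/l$. Let $l=O(\log R)$ be the smallest even integer with $J2^{(1-l)/2}\le1/4$. Put $\bar x=(2gK)^{-1/2}$. The condition on $K$ ensures that $\bar x\le\rho$ and that $Jl\bar x$ is below any prescribed absolute constant. Under hypothesis $i\in\{0,1\}$, draw the $x_h/\bar x$ independently from $\vartheta_i$.

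For every episode and every $h\le J$, give the learner an independent variable. It is blank with probability $1-g$, and is the outcome of a stage-$h$ probe otherwise. The real interaction can be simulated from these variables: a waiting trajectory uses the first one that is not blank.

Take likelihood ratios with respect to $x_h=0$. For one variable, the ratios for $x_h$ and $x'_h$ have inner product $1+gx_hx_h'/(1-\rho^2)$. So the two mixture likelihood ratios for one stage have squared $L^2$ distance
\begin{equation}\label{eq:mom}
\sum_{j\ge1}\binom Kj\Big(\frac{g\bar x^2}{1-\rho^2}\Big)^j\Big(\int y^j\,d(\vartheta_1-\vartheta_0)\Big)^2\le\sum_{j>l}\frac4{j!}\le2^{3-l}.
\end{equation}
The stages are independent. Hence the total variation distance between the hypotheses is at most $J2^{(1-l)/2}\le1/4$.

Let $8\Delta\ge cJR\bar x/l$ be the difference between the two means of $\sum_hc_h|x_h|$. Let $c_0$ be their midpoint, so that $c_0\le JR\bar x/2\le A_1$. The sum has variance at most $JR^2\bar x^2/4$. If $J$ exceeds an absolute constant $J_0$, it is within $\Delta$ of its mean with probability at least $7/8$. If $J\le J_0$, use instead point masses at $0$ and at a small absolute constant. Then the sum is deterministic, and the left side of \eqref{eq:mom} is small enough to give the same total variation bound.

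The error in \eqref{eq:U} is at most $\Delta$. So, with probability at least $7/8$, the gap has absolute value at least $2\Delta$ and the sign indicated by the hypothesis. In each episode, the test $\one\{\pi^k_1(1|\mathrm{decision})>1/2\}$ errs with average probability at least $3/8$. With probability at least $1/4$, therefore, the policy gives weight at most $1/2$ to an action that is better by at least $2\Delta$. On that event
\[
\kappa_1\ge\eta^{-1}\log\cosh(\eta\Delta)\ge c\min\{\eta\Delta^2,\Delta\}.
\]
Since $\alpha\le1/R$, we have $\Delta\ge cR^2/(\sqrt{\alpha K}\log R)$. Summing over the episodes proves (b).

\paragraph{Part (c).}
Let $b=R/16$. The instance has $J$ blocks. Each block has $\ell$ betting stages followed by $\ell$ payout stages, and consecutive blocks are separated by one toll stage. For the first claim take $J=1$ and $\ell=\lfloor H/2\rfloor$. For the second take $\ell=\lceil R/8\rceil$ and $J=\lfloor H/(2\ell+1)\rfloor\ge1$. The factors are fail, pool, wait, won, lost, and $d-5$ betting factors.

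\emph{Bets.} Each block has $B=\min\{\ell(d-5),\lfloor1/(16\alpha)\rfloor\}$ bets, assigned to distinct pairs of a betting stage and a betting factor. The factor of bet $j$ is $(\frac12+x_j)\delta_{\rm won}+(\frac12-x_j)\delta_{\rm lost}$, with $x_j\in[-x_0,x_0]$ unknown. Each bet has a \emph{forced} state, where both actions use this factor. It also has a \emph{free} state, where action $1$ uses this factor and action $0$ has feature $\frac12(\mathbf e_{\rm won}+\mathbf e_{\rm lost})$.

A trajectory entering a block goes to won or lost with probability $1/4$ each. Otherwise it reaches one of the $2B$ bet states, chosen uniformly. Until then it stays in a state with feature $\mathbf e_{\rm wait}$, whose factor releases the required mass at each stage.

\emph{Payouts and tolls.} The states won and lost use their own factors and persist until the end of the block. Over the payout stages they earn, in equal installments, totals of $b$ and $0$. In the last block the totals are $2b$ and $b$. After the last block both states move to $s^\dagger$, and after any other block they move to a toll state. At a toll, one action has feature $\mathbf e_{\rm fail}$. The other has reference probability $e^{-\eta b/2}$ and enters the next block through the wait factor. The initial law gives mass $1/3$ to each of $s^\dagger$, the pool and the first block.

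\emph{Values.} Consider the nominal regularized problem with $x=0$. Let $T_i$ be the optimal value at the toll after block $i$, and put $T_J=b$. Entering block $i$ is worth $T_i+b/2$, so
\[
e^{\eta T_i}=e^{\eta T_{i+1}}+1-e^{-\eta b/2}.
\]
The optimal policy passes toll $i$ with probability $e^{\eta(T_{i+1}-T_i)}$. If there is a toll, then $e^{\eta b}\ge8H$ by assumption, so $e^{\eta T_1}\le\frac98e^{\eta b}$. Thus all tolls are passed with probability at least $8/9$, and all values are at most $3b<\sigma$. For small $x_0$, the probability remains at least $3/4$ and the values remain below $\sigma$. The truncation in $\sB_h$ is then inactive, so the robust and nominal problems have the same optimal values and policy on reachable states.

\emph{Coverage.} Under $\pi^*$, each block is entered with probability at least $1/4$. So every factor that is not idle occurs as a pure feature with probability at least $1/(16B)\ge\alpha$. If $J=1$ this holds for every policy. The instance is therefore in $\fM(\alpha)$ for the first claim and in $\fM^*(\alpha)$ for the second.

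\emph{Regret.} The robust value of any $\pi$ is at most its nominal value. So the expected regret of an episode is at least $\sum_h\EE_\pi\kappa_h$, which is $1/\eta$ times the KL divergence between the nominal trajectory laws of $\pi$ and $\pi^*$. The gap at the free state of bet $j$ is exactly $bx_j$.

Suppose that $\pi$, started in the first block, passes all tolls with probability at least $1/2$. Then it reaches each free state with probability at least $1/(24B)$. By \eqref{eq:two}, its regret is at least
\begin{equation}\label{eq:bets}
\frac{c\eta b^2}{B}\sum_{j=1}^{JB}(\hat x_j-x_j)^2.
\end{equation}
Otherwise Pinsker's inequality gives regret at least $1/(24\eta)$, which exceeds \eqref{eq:bets} when $x_0$ is small.

Give the $x_j$ independent priors. An episode has Fisher information at most $5/B$ about $x_j$. Apply \eqref{eq:vt} to each coordinate, conditionally on the others. The coefficient of $\log K$ is then at least $c\eta R^2JB$. For the first claim, $JB\ge c\min\{dH,1/\alpha\}$. For the second, $JB\ge cH\min\{d,1/(\alpha\max\{R,1\})\}$. Since $d\le1/\alpha$, this gives $R^2JB\ge c\,\cC$.\qed

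\section{Proof of Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:conc}}

Fix $h,i$ and condition on the pairs $(s_h^j,a_h^j)_{j\le n}$, with $\lambda_{\min}(\Lambda_h)\ge1$. The trajectories of an epoch are i.i.d., so the next states are conditionally independent. With $w_j=\mathbf e_i^\top\Lambda_h^{-1}\phi_h^j$,
\[
\cE_{h,i}(f)=\sum_jw_j\big(f(s^j_{h+1})-P_hf(s_h^j,a_h^j)\big),\qquad\|w\|_2^2=(\Lambda_h^{-1})_{ii}\le1/\lambda.
\]

For \eqref{eq:c1}, symmetrize and sort the samples by $W^*_{h+1}(s^j_{h+1})$. The supremum over $u$ becomes a maximum of partial sums with independent signs. Doob's inequality then bounds the expectation of the original supremum by $4\|w\|_2$. Sample $j$ changes the supremum by at most $|w_j|$. The bounded differences inequality gives \eqref{eq:c1} with failure probability $\delta/(2dH)$.

For \eqref{eq:c2}, the case $h=H$ is trivial. For $h<H$ we have $\hat W_{h+1}=W^{\hat\nu_{h+1}}$, where $\nu\mapsto W^\nu$ is a deterministic map that is $4$-Lipschitz in the supremum norm. Indeed, the additive constant in step 3 of the algorithm cancels in RSVI-P and is zero in RSVI-D. If $\lambda\ge1$, then $\|\hat\nu_{h+1}\|\le R\sqrt n+R\le2nR$.

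Cover $[-2nR,2nR]^d\times[0,R]$ by a grid of mesh $R/n^2$, which has at most $(4n^3+1)^{d+1}$ points. For a grid point $(\nu,t)$, the function $f=[W^\nu]_t-[W^*_{h+1}]_t$ satisfies $\|f\|\le\min\{\|W^\nu-W^*_{h+1}\|,R\}$. By Hoeffding's inequality, with failure probability $\delta/(2dH)$, all grid points satisfy
\[
|\cE_{h,i}(f)|\le C\|w\|_2\|f\|\sqrt{d\log(2dHn/\delta)}.
\]
Moving to the nearest grid point changes $f$ by at most $CR/n^2$. It changes $\cE_{h,i}(f)$ by at most $C\sqrt n\|w\|_2R/n^2$. Since $\|\hat W_{h+1}-W^*_{h+1}\|\le2\|\Delta_{h+1}\|$, this gives \eqref{eq:c2}. A union bound over $h$ and $i$ finishes the proof.\qed

\end{document}
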